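# SEPARATION AND THE EXISTENCE OF SPLINE ESTIMATORS IN VARYING-COEFFICIENT LOGISTIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the polynomial-spline maximum likelihood estimator of a varying-coefficient logistic model exists. Because B-splines are local, the single phase transition of ordinary logistic regression splits in two: one for existence and one for complete separation. Without signal, we give exact, distribution-free, finite-sample formulas for both probabilities. With signal, and a number of Gaussian predictors proportional to the sample size, we find both thresholds. As the knots become dense, complete separation sets in at the maximum of a local Candès–Sur curve. One would expect existence to be lost at its minimum. For continuous splines this is true if and only if the minimum is attained at an endpoint or at a point without signal; otherwise the estimator survives strictly longer. For a fixed number of predictors and $K$ basis functions, we find a sharp threshold of order $K\log K$ for the sample size, above which the estimator already has the usual convergence rate.

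**Key words and phrases:** Cover's formula, maximum likelihood, phase transition, polynomial splines, quasi-complete separation.

## 1. Introduction

The effect of a predictor on a binary outcome often changes with age or time. The varying-coefficient logistic model (Hastie and Tibshirani (1993)) describes this by
$$P(Y=1|X,T)=\frac{1}{1+\exp\{-X^T\alpha_0(T)\}},\tag{1.1}$$
where $Y\in\{-1,1\}$, $X\in R^p$, and $T\in[0,1]$ is an index variable. Expanding each coefficient in $K$ B-splines gives a logistic regression with $pK$ parameters.

Lian (2012) studied variable selection in this model by the adaptive group lasso. The unpenalized spline fit is his oracle benchmark, and it enters his analysis of the extended BIC with irrelevant predictors included. He noted that separation of the classes makes the computation diverge, and used Firth's correction in his numerical work. We ask how many predictors and knots can be used before the unpenalized fit ceases to exist.

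For ordinary logistic regression much is known. Albert and Anderson (1984) characterized existence by the absence of separation. Wendel (1962) and Cover (1965) computed its probability for random labels and points in general position. Candès and Sur (2020) found the phase transition for Gaussian predictors with signal. Later work covers elliptical predictors, Gaussian mixtures and finite-sample bounds (Tang and Ye (2020); Loureiro et al. (2021); Chardon, Lerasle, and Mourtada (2024)). A spline design falls outside these results. Its rows are not in general position, and a spline can separate the data on a short interval while vanishing elsewhere.

The spline literature gives sufficient conditions. For a fixed number of predictors, the rate theorem of Lian (2012) needs $K^4/n\to0$. The general theories of Huang (2001) and Cattaneo, Feng, and Shigida (2024) need $K^2/n\to0$ for splines, up to logarithms. We know of no exact probability or sharp threshold for separation by splines.

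Section 2 gives such results, including a spline version of Cover's formula and of the Candès–Sur theorem. It also shows that applying the Candès–Sur rule locally can give the wrong threshold, even with arbitrarily dense knots, and says exactly when. Section 3 works out examples. The regularity conditions and proofs are in the Appendix.

## 2. Spline Estimator and Separation Thresholds

Let $(X_i,T_i,Y_i)$, $1\le i\le n$, be a random sample from (1.1). Throughout, $\alpha_0$ is continuous and $T$ has a continuous positive density $f$. Divide $[0,1]$ into $m$ cells of equal length, and let $\mathcal S$ be the splines of fixed order $q$ with simple knots between the cells. Its dimension is $K=m+q-1$. The B-spline $B_k$ is positive inside the $j$th cell if $k-q<j\le k$, and vanishes there otherwise. The estimator is
$$\hat\alpha=\arg\min_{\alpha\in\mathcal S^p}\sum_{i=1}^n\log\big(1+\exp\{-Y_iX_i^T\alpha(T_i)\}\big).$$
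We study two events:

- $\mathcal E$: no nonzero $\alpha\in\mathcal S^p$ has $Y_iX_i^T\alpha(T_i)\ge0$ for all $i$. Equivalently, $\hat\alpha$ exists and is unique.
- $\mathcal C$: some $\alpha\in\mathcal S^p$ has $Y_iX_i^T\alpha(T_i)>0$ for all $i$. This is complete separation.

For designs in general position these events are complementary. Here they need not be.

For a union of cells $W$, let $K^-(W)$ count the B-splines that vanish outside $W$, and let $K^+(W)$ count those that do not vanish identically on $W$. A *window* is a nonempty union of consecutive cells.

### 2.1. Exact probabilities without signal

Toss an independent fair coin for each observation. Let $H(W)$ be the number of heads among the observations with $T_i\in W$, leaving out the one with the largest $T_i$. If there are no such observations, $H(W)=0$.

**Theorem 1.** *Suppose $\alpha_0=0$ and the density condition* (c1) *holds. For all $n,p,m,q$, almost surely, conditionally on all $(X_i,T_i)$,*
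$$P(\mathcal E)=P\{H(W)\ge pK^-(W)\text{ for every window }W\},$$
$$P(\mathcal C)=P\{H(W)<pK^+(W)\text{ for every window }W\}.$$

Both probabilities depend on the design only through the cell counts. For $K=1$ we recover Cover's formula $P(\mathcal C)=P\{\mathrm{Bin}(n-1,1/2)<p\}$.

### 2.2. Two thresholds in high dimensions

**Assumption (A).** $K$ is fixed, $p/n\to\kappa\in(0,\infty)$, and $X=(U^T,V^T)^T$. The vector $U\in R^s$ contains the relevant predictors, and the law of $(U,T,Y)$ does not depend on $n$. The vector $V$ is centered Gaussian with nonsingular covariance, independent of $(U,T,Y)$.

The vector $U$ may include an intercept and need not be Gaussian. With $G$ an independent standard normal variable, put
$$\psi_t(u,\sigma)=\big\{E[(\sigma G-YU^Tu)_+^2\,|\,T=t]\big\}^{1/2},\qquad h(t)=\min_{u\in R^s}\psi_t(u,1)^2.$$
Thus $h(t)$ is the Candès–Sur formula for the model frozen at $t$.

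Consider pairs $(\beta,J)$, where $\beta\in\mathcal S^s$ and $J(t,t')=\sum_kB_k(t)g_k(t')$ with $g_k\in L^2[0,1]$. Put $\sigma(t)=\{EJ(t,T)^2\}^{1/2}$. Call the pair *$\kappa$-feasible* on a nonempty union of cells $W$ if $\sigma\not\equiv0$ on $W$ and
$$\sqrt\kappa\,J(t,t)\ge\psi_t(\beta(t),\sigma(t))\quad\text{for almost every }t\in W.\tag{2.1}$$
One can view $J$ as a linear smoother. Then (2.1) is a convex constraint that compares an observation's influence on its own fit with the noise contributed by the others.

Let $\kappa(W)$ be the infimum of the $\kappa$ for which a feasible pair exists, and set
$$\kappa_E=\kappa([0,1]),\qquad\kappa_C=\max_W\kappa(W).$$

**Theorem 2.** *Under* (A) *and* (c2),
$$P(\mathcal E)\to\begin{cases}1,&\kappa<\kappa_E,\\0,&\kappa>\kappa_E,\end{cases}\qquad P(\mathcal C)\to\begin{cases}0,&\kappa<\kappa_C,\\1,&\kappa>\kappa_C.\end{cases}$$

If $K=1$ and $(U,Y)$ is independent of $T$, both thresholds equal $h$, as in Candès and Sur (2020).

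### 2.3. Comparison with the Candès–Sur curve

For large $K$, a cell near $t$ holds about $nf(t)/K$ observations and contributes $p$ parameters. This suggests that separation occurs near $t$ once $pK/n$ exceeds
$$\theta(t)=f(t)h(t).$$
The next theorem says when this count is right. If $\psi_t$ does not depend on $t$, define $h_q$ as $\kappa_E$ was defined, but on the real line, with integer knots, compactly supported pairs, and Lebesgue measure in place of the law of $T$.

**Theorem 3.** *Suppose* (c2) *holds.*

(a) *With $W$ ranging over windows, and $c/0=\infty$,*
$$\kappa_E\ge\min_W\frac{\int_W\theta}{K^-(W)},\qquad\kappa_C\ge\max_W\frac{\int_W\theta}{K^+(W)}.$$
*Both are equalities if $\alpha_0=0$.*

(b) *As $K\to\infty$, $K\kappa_C\to\max\theta$ and $\min\theta\le K\kappa_E\le q\min\theta+o(1)$.*

(c) *Let $q\ge2$. If $\theta$ attains its minimum at $0$, at $1$, or at a zero of the vector $\alpha_0$, then $K\kappa_E\to\min\theta$. In every other case,*
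$$\liminf_{K\to\infty}K\kappa_E>\min\theta.$$

(d) *If $(U,Y)$ is independent of $T$, then*
$$K\kappa_E\to\min\{f(0)h,\ f(1)h,\ h_q\min f\}.$$
*Moreover $h_q>h$ whenever $q\ge2$ and $\alpha_0\ne0$.*

By (b), piecewise constant fits always obey the local count in the limit. In the second case of (c), continuous splines with the same number of parameters tolerate more predictors, by a factor bounded away from one. The reason is that attaining $h$ requires a constant ratio $\beta(t)/\sigma(t)$. The fitted signal $\beta$ is a spline, while the fitted noise level $\sigma$ oscillates between knots in a way that $\beta$ cannot follow.

These limits let $n\to\infty$ first and $K\to\infty$ second. We have no closed form for $h_q$. In the second case of (c), we identify the limit of $K\kappa_E$ only under (d).

### 2.4. Fixed dimension and many knots

Let $R(t)=E[(1+\exp|X^T\alpha_0(t)|)^{-1}\,|\,T=t]$ be the Bayes error at $t$, and put
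$$n^*=\frac{K\log K}{q\,\min_tf(t)R(t)}.$$

**Theorem 4.** *Suppose* (c3) *holds, so that $p$ is fixed and $\alpha_0$ has smoothness $d$, and let $K\to\infty$. If $\limsup n/n^*<1$, then $P(\mathcal E)\to0$. If $\liminf n/n^*>1$, then $P(\mathcal E)\to1$, $\sup_t\|\hat\alpha(t)\|=O_P(1)$, and*
$$\int_0^1\|\hat\alpha(t)-\alpha_0(t)\|^2dt=O_P\Big(\frac Kn+\frac1{K^{2d}}\Big).$$

For this estimator and loss, the theorem replaces $K^2/n\to0$ by a condition whose constant is sharp. With $K\asymp n^{1/(2d+1)}$ it gives the rate $n^{-2d/(2d+1)}$ for every $0<d\le q$, whereas the growth assumption of Lian (2012) needs $d>3/2$.

## 3. Numerical Examples

The numbers below are computed from the theorems; no simulation is involved.

**Example 1.** Take $X\equiv1$, $\alpha_0=0$, and linear splines on two cells with three observations each. Let $\xi_i\in\{0,1\}$ be the coins, in the order of the $T_i$. Theorem 1 gives
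$$P(\mathcal E)=P(\xi_1+\xi_2\ge1,\ \xi_4+\xi_5\ge1,\ \xi_1+\dots+\xi_5\ge3)=\tfrac7{16},$$
and likewise $P(\mathcal C)=7/16$. With probability $1/8$ the estimator fails to exist although the classes are not completely separable. Cover's formula would give $1/2$ for both events.

**Example 2.** Take cubic splines with $K=8$, $\alpha_0=0$, and $f(t)=0.2+1.6t$. The five cells have probabilities $0.072$, $0.136$, $0.200$, $0.264$ and $0.328$. By Theorem 3(a), existence is lost at $pK/n=0.288$, because of the first cell. Complete separation begins at $pK/n\approx0.530$, because of the last four cells. A global parameter count would put both transitions at $0.5$.

**Example 3.** Let $T$ be uniform and $U$ an independent standard normal variable. Then $h(t)$ is a strictly decreasing function of $|\alpha_{01}(t)|$. For $\gamma>0$, the coefficients $\gamma t$ and $\gamma(1-|2t-1|)$ give the same distribution of signal strength and the same $\min\theta$. By Theorem 3(c), the second has a strictly larger existence threshold for $q\ge2$ and large $K$.

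## Appendix. Technical Proofs

Constants $c,C>0$ may change from line to line. Matrix norms are Frobenius norms unless stated otherwise, and $\|\cdot\|_W$ is the norm of $L^2(W,f)$. "With high probability" means with probability tending to one. We use the standard facts that the $q$ B-splines not vanishing on a cell form a uniformly well-conditioned basis of the polynomials of degree less than $q$ there, and that splines approximate a Hölder function of order $d\le q$ uniformly to within $O(K^{-d})$ (de Boor (2001)). The regularity conditions are as follows.

(c1) Given $T$, either $X$ has a density, or $X_1=1$ and the remaining coordinates, if any, have a density.

(c2) The law of $U$ given $T=t$ is weakly continuous in $t$, $\|U\|^2$ is uniformly integrable under these laws, and $E[UU^T|T=t]$ is positive definite for all $t$.

(c3) The law of $(X,T,Y)$ is fixed and $X$ is bounded. The law of $X$ given $T=t$ is weakly continuous in $t$ and gives no mass to proper linear subspaces. The function $\alpha_0$ is Hölder of order $d\in(0,q]$.

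Under (c2), $\psi_t(u,\sigma)$ is jointly continuous, convex and positively homogeneous in $(u,\sigma)$, and nondecreasing in $\sigma\ge0$. It vanishes only at the origin, so
$$c(\|u\|+\sigma)\le\psi_t(u,\sigma)\le C(\|u\|+\sigma).\tag{A.1}$$
The function $\psi_t(\cdot,1)^2$ is strictly convex and has a unique minimizer $u^*(t)$. Its gradient at zero is a nonzero multiple of $E[YU|T=t]$. The inner product of this vector with the true coefficients is $E[\eta\tanh(\eta/2)|T=t]$, where $\eta=X^T\alpha_0(t)$. Hence $u^*(t)=0$ exactly when $\alpha_0(t)=0$, and then $h(t)=1/2$.

Suppose that, for $t$ in a set $D$, a kernel $J(t,t')$ is a sum of $r$ products $b_k(t)g_k(t')$. Orthonormalizing the $g_k$ gives $J(t,t')=w(t)^Tg(t')$, with $E[g(T)g(T)^T]=I$ and $\sigma=\|w\|$. So $J(t,t)^2\le\sigma(t)^2\|g(t)\|^2$. In particular $J(t,t)=0$ almost everywhere on $D\cap\{\sigma=0\}$, and
$$\int_{D\cap\{\sigma>0\}}\frac{J(t,t)^2}{\sigma(t)^2}f(t)\,dt\le r.\tag{A.2}$$
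The same holds with Lebesgue measure in place of the law of $T$.

**Proof of Theorem 1.** Order the observations so that $T_1<\dots<T_n$, and let $Z_i=(X_{ij}B_k(T_i))_{j,k}$ be the rows of the design. For a set $F$ of observations, $F\cap W$ denotes those with $T_i\in W$.

*Step 1. Ranks.* Join row $i$ to column $(j,k)$ if $B_k(T_i)>0$. A minor vanishes unless its rows and columns can be matched in this graph.

Conversely, given a matching, set $X_i$ equal to the $j$th unit vector when $i$ is matched to $(j,k)$. Up to sign, the minor becomes a product of determinants $\det(B_{k_u}(t_v))$ with increasing $k_u$ and $t_v$. Such a determinant is positive if all $B_{k_u}(t_u)>0$ (the Schoenberg–Whitney theorem in the form of de Boor (1976)). This condition holds because the supports have nondecreasing endpoints, so a matching can be uncrossed. The minor is therefore a nonzero polynomial, linear in each $X_i$, and is almost surely nonzero by (c1).

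Hall's theorem, applied to connected components, now gives almost surely
$$\begin{aligned}F\text{ is independent}&\iff|F\cap W|\le pK^+(W)\text{ for all windows }W,\\F\text{ spans }R^{pK}&\iff|F\cap W|\ge pK^-(W)\text{ for all windows }W.\end{aligned}\tag{A.3}$$

*Step 2. Counting.* Let $z_1,\dots,z_n$ be linear functionals on a real vector space. The number of vectors in $\{-1,1\}^n$ that occur as their signs equals the number of $F\subset\{1,\dots,n\}$ such that
$$z_i\notin\mathrm{span}\{z_j:j\in F,\ j<i\}\quad\text{for every }i.\tag{A.4}$$
This is the broken-circuit count of Whitney (1932) and Zaslavsky (1975); Bonin, de Mier, and Noy (2003) give related counts for interval matching structures. To check it, note that both numbers vanish if $z_1=0$. Otherwise each is the sum of its value for $z_2,\dots,z_n$ and its value for their restrictions to $\ker z_1$, so induction applies.

*Step 3. Complete separation.* Let $F$ be the set of heads and $F_i=\{j\in F:j<i\}$. The labels are uniform, so $P(\mathcal C)$ is the probability of (A.4) for the rows $Z_i$. That condition says that every $F_i\cup\{i\}$ is independent. If $W$ contains observations, the maximum over $i$ of $|(F_i\cup\{i\})\cap W|$ is $H(W)+1$, attained at the last of them. The formula follows from (A.3).

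*Step 4. Existence.* If the rows do not span, both sides of the formula vanish. Otherwise, by Stiemke's alternative, $\mathcal E$ holds exactly when the space $\{v:\sum_iv_iZ_i=0\}$ contains a vector with all $Y_iv_i>0$.

Apply Step 2 to the coordinate functionals on this space, using the set of tails. Condition (A.4) becomes the requirement that each $Z_i$ lie in the span of the rows in $D_i=F_i\cup\{j:j>i\}$. Since $D_1\cup\{1\}$ spans and $D_{i+1}\cup\{i+1\}\supset D_i$, this holds exactly when every $D_i$ spans. Finally, $\min_i|D_i\cap W|=H(W)$, and (A.3) applies. ∎

**Proof of Theorem 2.** A linear change of variables lets us assume that $V$ is standard normal. Then the $Y_iV_i$ are standard normal and independent of all $(U_i,T_i,Y_i)$.

Fix a union of cells $W$, a bounded measurable $b:W\to R^r$, and $\mu\ge0$. Define $\psi_t^\mu$ as $\psi_t$, with $\mu+\sigma G$ in place of $\sigma G$. Let $\mathcal G$ be the set of $g:[0,1]\to R^r$ with $E[g(T)g(T)^T]\preceq I$. For $M\in R^{p\times r}$, $A\in R^{s\times r}$, $\Gamma\in R^{r\times r}$ and $g\in\mathcal G$, put
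$$\Phi_n(M)=\Big\{\frac1n\sum_{T_i\in W}\big(\mu-Y_iX_i^TMb(T_i)\big)_+^2\Big\}^{1/2},$$
$$\Phi(A,\Gamma,g)=\big\|\{\psi_t^\mu(Ab,\|\Gamma b\|)-\sqrt\kappa\,g^T\Gamma b\}_+\big\|_W.$$
Lemma A.1 below compares these quantities.

*Step 1.* Let $\kappa<\kappa(W)$. We show that, with high probability, every $\alpha$ with $Y_iX_i^T\alpha(T_i)\ge0$ for all $T_i\in W$ vanishes on $W$.

Take $\mu=0$, and let $b$ list the B-splines not vanishing on $W$. By Lemma A.1(i), it suffices that $\Phi$ have a positive infimum over $\|A\|^2+\|\Gamma\|^2=1$, $g\in\mathcal G$. This infimum is attained. Indeed, $\mathcal G$ is weakly compact, and $\Phi$ is convex and continuous in $g$ and uniformly Lipschitz in $(A,\Gamma)$.

If the infimum is zero, take a minimizer and put $\beta=Ab$ and $J(t,t')=g(t')^T\Gamma b(t)$. Then $\sigma\le\|\Gamma b\|$, so almost everywhere on $W$,
$$\sqrt\kappa J(t,t)\ge\psi_t(\beta,\|\Gamma b\|)\ge\psi_t(\beta,\sigma).$$
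By (A.1) the middle term is not almost everywhere zero, and hence $\sigma\not\equiv0$ on $W$. The pair is $\kappa$-feasible, a contradiction.

*Step 2.* Let $\kappa>\kappa(W)$. We find a nonrandom, nonempty union of cells $W'\subset W$ such that, with high probability, some $\alpha$ vanishes on $W\setminus W'$ and strictly separates the data in $W'$.

Take a $\kappa'$-feasible pair with $0<\kappa'<\kappa$, and write $J(t,t')=w(t)^Tg(t')$ as before (A.2). Let $W'$ consist of the cells of $W$ on which $w\not\equiv0$. By (2.1) and (A.1), the vector of splines $z=(\beta^T,w^T)^T$ vanishes on $W\setminus W'$. It has finitely many zeros in $W'$.

Use $\Phi_n$ and $\Phi$ on $W'$ with $b=z/\|z\|$. Let $A$ and $\Gamma$ be the coordinate projections onto the two parts of $z$, and pad $g$ with zeros. By homogeneity and (A.1), for a small fixed $\mu>0$,
$$\sqrt\kappa\,g^T\Gamma b\ge\sqrt{\kappa/\kappa'}\,\psi_t\ge\psi_t+\mu\ge\psi_t^\mu,$$
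all evaluated at $(Ab,\|\Gamma b\|)$. Thus $\Phi=0$, and Lemma A.1(ii) gives an $M$ with $\Phi_n(M)=o_P(1)$.

Suppose no $M'$ has $Y_iX_i^TM'b(T_i)>0$ for all $T_i\in W'$. Gordan's alternative gives a unit vector $v\ge0$, indexed by these observations, with $\sum_iv_iY_iX_ib(T_i)^T=0$. Then
$$\mu\|v\|_1=\sum_iv_i\{\mu-Y_iX_i^TMb(T_i)\}\le\sqrt n\,\Phi_n(M)=o_P(\sqrt n).$$
By Lemma A.2 this has probability tending to zero. So $M'$ exists with high probability, and $\alpha=M'z$ has the required properties.

*Step 3.* Steps 1 and 2 with $W=[0,1]$ prove the assertion about $\mathcal E$. If $\kappa<\kappa_C$, Step 1 for a maximizing $W$ rules out $\mathcal C$. If $\kappa>\kappa_C$, apply Step 2 to $W_1=[0,1]$, then to $W_2=W_1\setminus W_1'$, and so on until no cells remain. This gives at most $m$ splines $\alpha^{(j)}$. On $W_j'$, the earlier ones vanish and $\alpha^{(j)}$ separates strictly. Hence $\sum_j\delta^j\alpha^{(j)}$ separates the whole sample for small $\delta>0$. ∎

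**Lemma A.1.** (i) $\min_{\|M\|=1}\Phi_n(M)\ge\inf\{\Phi(A,\Gamma,g):\|A\|^2+\|\Gamma\|^2=1,\ g\in\mathcal G\}-o_P(1)$.

(ii) *For each fixed $(A,\Gamma,g)$ there is a random $M$ with $\Phi_n(M)\le\Phi(A,\Gamma,g)+o_P(1)$.*

**Proof of Lemma A.1.** In (ii) we minimize over the ball $\|M\|^2\le\|A\|^2+\|\Gamma\|^2$, so all matrices are bounded. With high probability, the matrix with rows $X_i^T$ has operator norm at most $C\sqrt n$. Both $\Phi_n$ and $\Phi$ are then uniformly Lipschitz in $b$ for the supremum norm. We may therefore assume that $b=b_l$ on the parts $W_1,\dots,W_N$ of a fixed partition of $W$ into sets of positive measure.

Split $M$ into its first $s$ rows $A$ and the rest $M_2$. Put $x_l=M_2b_l$ and $c_l=(\mu-Y_iU_i^TAb_l)_{T_i\in W_l}$. Given all $(U_i,T_i,Y_i)$,
$$\sqrt n\,\Phi_n(M)=\max_{v\ge0,\ \|v\|\le1}\sum_l(v_l^Tc_l+v_l^T\mathbf G_lx_l),\tag{A.5}$$
with independent standard Gaussian matrices $\mathbf G_l$.

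We use the inequality of Gordon (1985). Consider two continuous Gaussian processes with the same mean, indexed by $(M,v)$ in a product of compact sets. If the covariance of the first is at least that of the second, with equality when $M=M'$, then $\min_M\max_v$ is stochastically larger for the first. As in Akhtiamov et al. (2024), take
$$\sum_l(v_l^Tc_l+v_l^T\mathbf G_lx_l+\omega_l\|v_l\|\|x_l\|),\qquad\sum_l(v_l^Tc_l+\|x_l\|v_l^T\zeta_l-\|v_l\|\gamma_l^Tx_l),$$
with independent standard Gaussian scalars $\omega_l$ and vectors $\zeta_l,\gamma_l$. The covariances differ by
$$\sum_l(\|x_l\|\|x_l'\|-x_l^Tx_l')(\|v_l\|\|v_l'\|-v_l^Tv_l')\ge0,$$
which vanishes if $M=M'$ or $v=v'$. The terms in $\omega_l$ are uniformly $O_P(1)$. So the min-max of the second process is a stochastic lower bound for the minimum of (A.5), up to $O_P(1)$.

On a ball it is also an upper bound. To see this, apply the inequality to the negatives of the processes with $M$ and $v$ exchanged. Then use that min and max commute in the biaffine problem (A.5), while max-min is at most min-max for the second process.

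Put $y_l=c_l+\|x_l\|\zeta_l$. The maximum of $v_l^Ty_l$ over nonnegative unit vectors lies between $\|(y_l)_+\|-|y_{l1}|$ and $\|(y_l)_+\|$. By the uniform law of large numbers in the bounded parameter $(Ab_l,\|x_l\|)$,
$$n^{-1/2}\|(y_l)_+\|=\Psi_l+o_P(1),\qquad\Psi_l=\|\psi_t^\mu(Ab_l,\|x_l\|)\|_{W_l}.$$
Gram–Schmidt gives orthonormal $e_l$ with $\|n^{-1/2}\gamma_l-\sqrt\kappa e_l\|=o_P(1)$. Maximizing also over the lengths $\|v_l\|$, we find that $n^{-1/2}\max_v$ of the second process equals
$$\Big\{\sum_l(\Psi_l-\sqrt\kappa\,e_l^Tx_l)_+^2\Big\}^{1/2}\tag{A.6}$$
up to $o_P(1)$, uniformly in $M$.

Write $M_2=O\Gamma$ with $O^TO=I_r$. Let $\chi_l=\psi_t^\mu(Ab_l,\|\Gamma b_l\|)1_{W_l}/\Psi_l$, or any nonnegative unit function supported on $W_l$ if $\Psi_l=0$. These functions are orthonormal. For (i), the function $g=\sum_l\chi_lO^Te_l$ belongs to $\mathcal G$, and $\Phi(A,\Gamma,g)$ equals (A.6).

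For (ii), the vectors $o_l=E[g(T)\chi_l(T)]$ satisfy $\sum_lo_lo_l^T\preceq I$ by Bessel's inequality. Once $p-s\ge N+r$, we can choose $O$ with $O^Te_l=o_l$. Then
$$\Psi_l-\sqrt\kappa\,e_l^Tx_l=E[\chi_l(\psi_T^\mu-\sqrt\kappa\,g^T\Gamma b)]\le\|(\psi_t^\mu-\sqrt\kappa\,g^T\Gamma b)_+\|_{W_l},$$
so (A.6) is at most $\Phi(A,\Gamma,g)$. ∎

**Lemma A.2.** *Take at most $n$ unit vectors $b_i\in R^r$, with $r$ fixed, independent of the $Y_iV_i$. There is $\epsilon>0$ such that, with high probability, $\sum_iv_iY_iV_ib_i^T\ne0$ for every unit $v$ with $\|v\|_1\le\epsilon\sqrt n$.*

**Proof of Lemma A.2.** We use the net argument for nearly sparse vectors, as in Litvak et al. (2005). Let $F(v)=\|\sum_iv_iY_iV_ib_i^T\|$. With high probability $F$ is $C\sqrt n$-Lipschitz. For fixed $v\ne0$, some column of the sum has independent normal entries of variance at least $\|v\|^2/r$. Hence
$$P\{F(v)^2\le\|v\|^2(p-s)/(2r)\}\le e^{-(p-s)/16}.$$
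Keeping only the $\lceil\epsilon n\rceil$ largest entries changes each $v$ under consideration by at most $\sqrt\epsilon$. These vectors therefore have a $2\sqrt\epsilon$-net with at most $\exp\{Cn\epsilon\log(1/\epsilon)\}$ points. For small $\epsilon$, a union bound and the Lipschitz property give $F(v)\ge c\sqrt n$ for all of them. ∎

**Proof of Theorem 3.**

*Step 1. Lower bounds.* Take a $\kappa$-feasible pair on $W$, and let $W'$ consist of the cells of $W$ where $\sigma\not\equiv0$. Almost everywhere on $W'$ we have $\kappa J(t,t)^2/\sigma(t)^2\ge h(t)$. Also $g_k=0$ whenever $B_k$ does not vanish on $W\setminus W'$. So (A.2) gives
$$\int_{W'}\theta\le\kappa\{K^+(W)-K^+(W\setminus W')\}.\tag{A.7}$$
For $W=[0,1]$ the bracket is $K^-(W')$, which is additive over the components of $W'$. This proves the first bound in (a). For the second, let $W$ maximize $\int_W\theta/K^+(W)$ over all nonempty unions of cells, with value $\lambda$. Then $\int_{W'}\theta\ge\lambda\{K^+(W)-K^+(W\setminus W')\}$, so $\kappa(W)\ge\lambda$.

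If $\alpha_0=0$, then $\psi_t(u,\sigma)\ge\psi_t(0,\sigma)=\sigma/\sqrt2$, so the thresholds do not depend on the law of $U$. Take $U\equiv1$. Since $H(W)/n\to\int_Wf/2$, comparison of Theorems 1 and 2 gives the equalities in (a).

A window of $j$ cells has $K^+(W)=j+q-1$, and $K^-(W)\le j$ unless $j=m$. Hence $K\kappa_E\ge\min\theta$. Taking $j$ cells near a maximizer of $\theta$, and letting $m$ and then $j$ grow, gives $\liminf K\kappa_C\ge\max\theta$.

*Step 2. Upper bounds.* Let $D$ be a union of $j$ cells in the support of $B_k$, and let $t_0\in D$. The pair
$$\beta=u^*(t_0)B_k,\qquad J(t,t')=B_k(t)1_D(t')P(T\in D)^{-1/2}$$
has $\sigma=B_k$. It satisfies (2.1) on $D$, and wherever $B_k=0$, with $m\kappa=j\theta(t_0)+o(1)$, uniformly in $k$.

Taking for $D$ the whole support gives $K\kappa_E\le q\min\theta+o(1)$. Since $B_1$ and $B_K$ are each supported on one cell, it also gives $K\kappa_E\le\min\{\theta(0),\theta(1)\}+o(1)$. For a general $W$, let $D$ be its first cell, say the $k$th. Then $B_k$ vanishes on the rest of $W$, so $K\kappa(W)\le\max\theta+o(1)$. This proves (b).

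Feasibility of a pair with $\beta=0$ does not depend on $\alpha_0$. So $\kappa_E$ is at most its value without signal, and (a) gives $\limsup K\kappa_E\le\min f/2$. Together with the endpoint bound, this proves the first assertion of (c).

*Step 3. Rescaling.* Suppose that, along a subsequence, there are $\kappa_m$-feasible pairs on $[0,1]$ with
$$m\kappa_m\to\theta_*<\min\{\theta(0),\theta(1)\}.$$
We claim that $\sigma$, and hence $\beta$, vanishes on the two end cells for large $m$. Fix $N$, and let $j\le N$ be maximal such that $\sigma\not\equiv0$ on each of the first $j$ cells. If $1\le j<N$, only $g_1,\dots,g_j$ enter $J$ on these cells. If $j=N$, at most $N+q-1$ functions enter. In either case (A.2) gives $\theta(0)-o(1)\le m\kappa_m(1+q/N)$, which is false for large $N$. The other end is the same.

Change variables to $x=mt$, replace $J(t,t')$ by $\{f(t')/m\}^{1/2}J(t,t')$, and extend everything by zero. We obtain compactly supported splines on the line with integer knots. They satisfy $\sigma(x)=\|J(x,\cdot)\|_{L^2(R)}$ and, on $[0,m]$,
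$$\sqrt{m\kappa_m}\,J(x,x)\ge\sqrt{f(x/m)}\;\psi_{x/m}(\beta(x),\sigma(x)).\tag{A.8}$$

In the setting of (d), this gives $\theta_*\ge h_q\min f$. Conversely, place a fixed compactly supported feasible pair near a minimizer of $f$ and undo the rescaling. This gives $\limsup K\kappa_E\le h_q\min f$. With Step 2, the limit in (d) follows. The inequality $h_q>h$ follows from (c), applied to a density whose minimum is attained only in the interior.

It remains to prove the second assertion of (c). If it fails, the above construction applies with $\theta_*=\min\theta$. We derive a contradiction.

*Step 4. Averaging over shifts.* For integer $j$, let $M_j=\max_{[j,j+1]}(\|\beta\|+\sigma)$. On each cell $\|\beta\|^2+\sigma^2$ is a polynomial of bounded degree, so (A.1) and (A.8) give
$$\int_j^{j+1}J(x,x)\,dx\ge cM_j.\tag{A.9}$$
Put $L=\lfloor m^{1/2}\rfloor$, $L'=\lfloor m^{1/4}\rfloor$, and
$$S_k=\sum_{j=0}^{L-1}M_{k+j},\qquad E_k=\sum_{j=0}^{L'-1}(M_{k+j}+M_{k+L+j}).$$
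Since $\sum_kE_k=(2L'/L)\sum_kS_k$, some $k$ has $S_k>0$ and $E_k/S_k\le2L'/L\to0$. Pass to a subsequence with $k/m\to t_0$, and define
$$\bar\beta(x)=\frac1{S_k}\sum_{j=k}^{k+L-1}\beta(x+j),\qquad\bar J(x,x')=\frac1{S_k}\sum_{j=k}^{k+L-1}J(x+j,x'+j),$$
with $\bar\sigma(x)=\|\bar J(x,\cdot)\|$. The continuity, subadditivity and monotonicity of $\psi$, with (A.1), turn (A.8) into
$$\{\sqrt{\theta_*}+o(1)\}\,\bar J(x,x)\ge\sqrt{f(t_0)}\,\psi_{t_0}(\bar\beta(x),\bar\sigma(x))\tag{A.10}$$
almost everywhere on each fixed interval $[0,N]$.

On $[0,1]$ we have $\|\bar\beta\|+\bar\sigma\le1$. By (A.9) and (A.2), also $c\le\int_0^1\bar J(x,x)dx\le\sqrt q\max_{[0,1]}\bar\sigma$. By telescoping, a unit shift of $x\in[0,N]$ changes $\bar\beta$ and $\bar\sigma$ by at most $E_k/S_k$.

Pass to a further subsequence along which, for every B-spline not vanishing on $[0,\infty)$, the coefficients of $\bar\beta$ and the inner products of the coefficients of $x\mapsto\bar J(x,\cdot)$ converge. Then $\bar\beta\to u$ and $\bar\sigma\to\tau$ locally uniformly on $[0,\infty)$. Both limits have period one, and $\tau^2$ is a nonzero polynomial on $[0,1]$. A spline with integer knots and period one has equal B-spline coefficients, so $u$ is constant.

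*Step 5. The contradiction.* By (A.10), (A.2) on $[0,N]$, and Fatou's lemma,
$$Nf(t_0)\int_0^1\psi_{t_0}(u/\tau(x),1)^2dx\le\theta_*(N+q-1).$$
Let $N\to\infty$. The integrand is at least $h(t_0)$, so $\theta(t_0)=\theta_*$ and $u/\tau(x)=u^*(t_0)$ almost everywhere. By hypothesis $\alpha_0(t_0)\ne0$, so $u^*(t_0)\ne0$. Therefore $\tau$ is a positive constant.

On $[0,2]$, the limiting inner products define a vector-valued spline $w$ with
$$w(x)^Tw(x')=\lim\langle\bar J(x,\cdot),\bar J(x',\cdot)\rangle.$$
A vector-valued polynomial of constant norm is constant, and $w$ is continuous because $q\ge2$. So $w$ is constant on $[0,2]$, and $\sup_{[0,2]}\|\bar J(x,\cdot)-\bar J(0,\cdot)\|\to0$.

Applying (A.2) to the kernel $\bar J(x,x')-\bar J(0,x')$ gives $\int_0^2\{\bar J(x,x)-\bar J(0,x)\}^2dx\to0$. Hence
$$\limsup\int_0^2\bar J(x,x)^2dx\le\lim\|\bar J(0,\cdot)\|^2=\tau^2.$$
But (A.10) gives $\bar J(x,x)\ge\tau-o(1)$ on $[0,2]$, so the same integral is at least $2\tau^2-o(1)$. ∎

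**Proof of Theorem 4.** Put $\nu=n/m$ and $\rho=\min fR$. For $v\ne0$, the probability $P(YX^Tv<0|T=t)$ is continuous in $t$ and at least $R(t)$. Equality holds for $v=\alpha_0(t)$, or for any $v\ne0$ if $\alpha_0(t)=0$.

*Step 1. Nonexistence.* Let $\limsup n/n^*<1$, and choose $v$ giving equality at a minimizer of $fR$. For any $\epsilon>0$, we have $f(t)P(YX^Tv<0|T=t)\le\rho+\epsilon$ on a fixed interval. That interval contains the disjoint supports of at least $cm$ B-splines.

For each of these, let $A_k$ be the event that no observation in its support has $Y_iX_i^Tv<0$. For small $\epsilon$ and some $\delta>0$,
$$P(A_k)\ge\{1-q(\rho+\epsilon)/m\}^n\ge m^{-1+\delta}.$$
The events are pairwise nonpositively correlated, since $1-x-y\le(1-x)(1-y)$ for $x,y\ge0$. By Chebyshev's inequality one of them occurs with high probability. Then $\alpha=vB_k$ rules out $\mathcal E$.

*Step 2. Existence.* Let $\liminf n/n^*>1$. Let $\mathcal Q$ be the $R^p$-valued polynomials on $[0,1]$ with degree less than $q$ and supremum norm one. We transport them affinely to each cell. Given $\epsilon>0$, there is $\delta>0$ such that, for large $m$, every cell $I$ and every $Q\in\mathcal Q$ satisfy
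$$mP\{T\in I,\ YX^TQ(T)<-2\delta\}\ge\rho-\epsilon.$$
Otherwise, take violating sequences with $\delta\to0$, cells shrinking to a point $t$, and $Q$ converging in $\mathcal Q$. The limit polynomial is nonzero almost everywhere. Weak continuity and Fatou's lemma then bound the lower limit of the left side below by $f(t)R(t)\ge\rho$, a contradiction.

Fix a finite net of $\mathcal Q$ so fine that passing to it changes $X^TQ$ by at most $\delta$. Call a cell *good* if, for each $Q$ in the net, at least $\eta\nu$ of its observations have $Y_iX_i^TQ(T_i)<-2\delta$. For $q$ given cells, with one net element chosen for each, the total count is binomial with mean at least $q\nu(\rho-\epsilon)$. By Chernoff's bound, for every $\lambda>0$ the probability that none of the $q$ cells is good is at most
$$C\exp\{\lambda q\eta\nu-(1-e^{-\lambda})q\nu(\rho-\epsilon)\}.$$
Choose $\epsilon$ small, then $\lambda$ large, then $\eta$ small, so that this is $o(1/m)$. The same bound for a single cell shows that both end cells are good with high probability. Thus, with high probability, every B-spline has a good cell in its support.

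On that cell, the supremum norm of $\alpha=\sum_ka_kB_k$ is at least $c\|a_k\|$. Hence, simultaneously for all $k$ and all $\alpha\in\mathcal S^p$,
$$\#\{i:B_k(T_i)>0,\ Y_iX_i^T\alpha(T_i)\le-c\|a_k\|\}\ge\eta\nu.\tag{A.11}$$
This implies $\mathcal E$. Since $\nu\ge c\log m$, we may also assume that every cell has at most $C\nu$ observations.

*Step 3. Boundedness.* Let $\varphi(z)=\log(1+e^{-z})$. Then $|\varphi'|\le1$ and $z\varphi'(z)\ge z_-/2-1$, where $z_-=\max(-z,0)$. Put $z_i=Y_iX_i^T\hat\alpha(T_i)$, and let $j(i)$ be the number of the cell containing $T_i$.

Fix $k_0$ and set $\chi_k=e^{-\gamma|k-k_0|}$ with $0<\gamma\le1$. If $B_k(T_i)>0$, then $|\chi_k-\chi_{j(i)}|\le C\gamma\chi_k$. The score equation in the direction $\sum_k\chi_k\hat a_kB_k$ therefore gives
$$\frac12\sum_i\chi_{j(i)}(z_i)_-\le C\nu\sum_k\chi_k+C\gamma\nu\sum_k\chi_k\|\hat a_k\|.$$
By (A.11), the left side is at least $c\nu\sum_k\chi_k\|\hat a_k\|$. The constants do not depend on $\gamma$ or $k_0$. For a small fixed $\gamma$ we obtain $\|\hat a_{k_0}\|\le C\sum_k\chi_k\le C/\gamma$, for every $k_0$.

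*Step 4. The rate.* Take $\alpha^*=\sum_ka_k^*B_k$ with $\sup_t\|\alpha^*(t)-\alpha_0(t)\|\le CK^{-d}$. On the segment between $a^*$ and $\hat a$ all linear predictors are bounded. By (A.11), the Hessian of the negative log-likelihood is at least $c\nu I$ there. Hence $\|\hat a-a^*\|\le C\|\Delta\|/\nu$, where $\Delta$ is the gradient at $a^*$.

The total variance of $\Delta$ is at most $Cn$, and each of its $K$ blocks has a mean of norm at most $C\nu K^{-d}$. Therefore
$$\int_0^1\|\hat\alpha-\alpha^*\|^2\le\frac CK\|\hat a-a^*\|^2=O_P\Big(\frac{n}{K\nu^2}+K^{-2d}\Big)=O_P\Big(\frac Kn+K^{-2d}\Big).\qquad∎$$
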